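\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\nn}{\mathbf{n}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{With Gravity, Thirteen Subequivariant Layers Approximate\\ Every Continuous Local Law on Bounded-Density Systems of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subequivariant graph neural networks simulate particle systems by passing scalars and vectors along a radius graph, with the direction of gravity appended to every block. Their theory has two gaps. 1) Universality is known for a single block, while the network sees many-body geometry only through sums of pairwise messages. 2) Guarantees for related scalar--vector networks connect all particles to each other or exclude symmetric configurations. We close both gaps for continuous subequivariant laws of finite range $R$, on systems with bounded density, velocities and attributes. With gravity, $13$ layers with cutoff $500R$ approximate any such law uniformly over all configurations of any number of particles. The number of channels depends on neither the law nor the accuracy. The field is essential. Without it, there is a smooth three-body force on which every $O(3)$-equivariant scalar--vector network on a radius graph makes a constant error, at any depth, width and cutoff. In dimension $d$ with $k$ independent constant fields, universality for every density bound holds if and only if $d-k\le2$.
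\end{abstract}

\section{Introduction}

A learned simulator is meant to capture a physical law once and then apply it to scenes of any size. Graph networks suit this purpose because their weights are shared between particles and their messages are local. Han et al.~\cite{han} adapted such networks to scenes with gravity. Their Subequivariant Graph Neural Network (SGNN) appends the gravity vector to the vector channels of each block and feeds the inner products to a multilayer perceptron (MLP). They showed that one block can approximate the functions of its own inputs that commute with the orthogonal maps fixing gravity.

This leaves open whether the \emph{simulator} can represent the dynamics. No block receives a whole neighborhood. It receives one edge or a sum over edges, and sums of vectors can cancel. Consider a particle deep inside a large floor of identical rhombic tiles. Every horizontal vector it computes is zero by symmetry, and the same is true of all particles nearby. The boundary of the floor would supply a direction, but a network of fixed depth cannot reach it. Any guarantee that is uniform in the size of the scene must handle this case, along with all its small perturbations.

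In this work, we determine exactly when such a guarantee holds. Throughout, laws are continuous and have finite range $R$, and density, velocities and attributes are bounded. \textbf{1.} With gravity, a stack of $13$ subequivariant layers with cutoff $500R$ approximates every subequivariant law, with one set of weights for all scenes of all sizes (Theorem~\ref{th:main}). No genericity or connectivity is assumed. \textbf{2.} Without gravity, the same architecture fails on an explicit three-body force, at any depth, width and cutoff (Theorem~\ref{th:neg}). \textbf{3.} In general, universality holds exactly when at most two dimensions remain rotationally symmetric (Corollary~\ref{cor:threshold}).

Gravity was introduced in~\cite{han} to remove a symmetry that the data do not have. Our results show that it also helps when the data do have that symmetry. Some fully $E(3)$-equivariant laws are out of reach of the $E(3)$-equivariant network, and adding a fictitious gravity makes all of them approximable (Corollary~\ref{cor:virtual}).

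\section{Related Work}

\textbf{Scalarization and symmetry breaking.} EGNN~\cite{egnn}, PaiNN~\cite{painn} and GMN~\cite{gmn} build equivariant layers from scalars and vectors. The universality of a single block rests on classical invariant theory~\cite{weyl,villar}, and Han et al.~\cite{han} extended it to a fixed external field. Goel et al.~\cite{goel} show for compact groups that fixing an input of a universal equivariant model gives a universal model for the stabilizer. That argument cannot give Theorem~\ref{th:main} directly, because it assumes a universal base model.

\textbf{Expressive power of geometric message passing.} Networks that use only distances are incomplete in three dimensions~\cite{pc22}. In the plane they are complete for finite clouds when all distances are available~\cite{dellerose}. Vector features degenerate on symmetric inputs~\cite{joshi,cen}, but they suffice for generic positions on connected sparse graphs~\cite{sverdlov}. The closest work is that of Dym, Amir, Dang and Morris~\cite{dadm}. They prove that a scalar--vector architecture with cross products is complete, and universal for invariant functions, on centered point clouds of fixed size with all-to-all messages. Our proof shares its outline with theirs: either some particle obtains a reference direction, or the configuration is balanced and can be classified. In our setting there is no center, each particle sees a bounded part of an arbitrarily large scene, and outputs include vectors. To our knowledge, no guarantee uniform in the scene size was known for scalar--vector networks. We combine reference directions with weights that vanish where they degenerate, an idea from~\cite{pc23,dls}.

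\textbf{Balanced and homometric configurations.} Balanced sets were introduced on the sphere by Leech~\cite{leech} and in Euclidean space by Cohn et al.~\cite{ceks}. Pierson and Wellman~\cite{pw} classified the planar ones that attain a minimal distance, and the planar patterns we meet come from their list. We need a colored version whose hypotheses hold only in a bounded disc, together with reconstruction from distances, and we prove it directly. The crystals in Theorem~\ref{th:neg} come from the ambiguity that Pauling and Shappell~\cite{pauling} found in the X-ray analysis of bixbyite. We show that this ambiguity survives message passing with nonzero vector channels.

\section{Universality of Subequivariant Graph Neural Networks}

\subsection{Background}

\textbf{Scenes and fields.} A \emph{scene} $X$ is a finite family of particles with positions $x_i\in\R^d$, velocities $v_i\in\R^d$ satisfying $|v_i|\le1$, and attributes $h^0_i\in[0,1]^n$. Given $R>0$, let $\mathcal S_D$ be the set of scenes with at most $D$ particles in each closed ball of radius $R$. The total number of particles is unrestricted.

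The external fields are the orthonormal columns of $G\in\R^{d\times k}$, where $k=0$ is allowed. Vectors in their span are \emph{vertical}. Their orthogonal complement $W$ is \emph{horizontal}, and $\pi$ is the projection onto $W$. The remaining symmetry group is
\[
O_G=\{O\in O(d):OG=G\}\cong O(W).
\]
It acts on vector channels by multiplication and fixes scalars. Ordinary gravity is the case $d=3$, $k=1$.

\begin{definition}[Local law]
A \emph{law of range $R$} assigns to every scene $X$ and particle $i$ a value $F(X,i)\in\R^d\times\R$. It is continuous for each number of particles, compatible with relabeling, translation invariant and $O_G$-equivariant. Its value does not change when a particle at distance at least $R$ from $x_i$ is deleted.
\end{definition}

The vector part may be a force or a one-step displacement, and the scalar part a site energy. Any number of particles may interact jointly.

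\textbf{Networks.} The subequivariant block of~\cite{han} maps vector channels $Z$ and scalars $h$ to
\begin{equation}\label{eq:block}
\big([Z,G]V,\ h'\big),\qquad (V,h')=\sigma\big([Z,G]^\top[Z,G],\,h\big).
\end{equation}
Here $\sigma$ is an MLP with a fixed continuous nonpolynomial activation. A \emph{layer} with cutoff $r$ uses two blocks $\phi$ and $\psi$:
\begin{align}
(M_{ij},m_{ij})&=\phi\big([x_j-x_i,Z_i,Z_j],\ (h_i,h_j)\big),\label{eq:msg}\\
(Z_i',h_i')&=(Z_i,h_i)+\psi\Big(\big[\textstyle\sum_jM_{ij},Z_i\big],\ \big(\sum_jm_{ij},h_i\big)\Big).\label{eq:upd}
\end{align}
The sums run over all $j$ with $|x_j-x_i|<r$, including $j=i$. A \emph{network} is a stack of such layers, each with its own weights. It has \emph{$m$ channels} if states and messages have at most $m$ vectors and $m$ scalars. The initial state is $(v_i,h_i^0)$ padded with zeros, and the output $f(X,i)$ is the first vector and first scalar of the final state. This is the multichannel particle-level message passing of SGNN, without object features.

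\subsection{Universality at Every System Size}

\begin{theorem}\label{th:main}
Suppose $d-k\le2$. For every $D$ there is a number $m=m(d,k,n,D)$ with the following property. For every $R>0$, every law $F$ of range $R$ and every $\epsilon>0$, some network $f$ with $13$ layers, cutoff $500R$ and $m$ channels satisfies
\[
|f(X,i)-F(X,i)|<\epsilon\qquad\text{for all }X\in\mathcal S_D\text{ and all particles }i\text{ of }X.
\]
\end{theorem}

Only the MLPs depend on $F$ and $\epsilon$. The depth and the cutoff do not even depend on $D$, and the cost of evaluating $f$ on the graph is linear in the number of particles. The proof is in Appendix~\ref{app:main}. It has three stages.

\textbf{1. One horizontal vector is enough.} Suppose a particle near $i$ acquires a nonzero horizontal vector. Together with the fields, this fixes coordinates up to one reflection, and the reflection can be handled with vector channels. Two more layers then deliver $F(X,i)$ to particle $i$.

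\textbf{2. Otherwise there are at most nine kinds of columns.} Project a slab around $i$ to the horizontal plane, color each point by the particles above it, and refine the colors by distances. If no horizontal vector appears, then the points of any one color at any one distance from a particle have that particle as their centroid. An area argument shows that at most nine such colors can occur near $i$. The refinement therefore stabilizes after a bounded number of rounds, however dense the scene is.

\textbf{3. In that case scalars determine the neighborhood.} The columns with the color of $i$ must form a single point, a row, a lattice, a honeycomb or a kagome pattern. The other colors occupy its edge midpoints and face centers, and the whole arrangement can be recovered from distances.

\begin{corollary}\label{cor:virtual}
Let $d=3$, and let $F$ be a law of range $R$ that is equivariant under all of $O(3)$. For every $D$ and $\epsilon>0$ there are weights such that the $13$-layer network $f_g$ with field $g$ and cutoff $500R$ has error below $\epsilon$ on $\mathcal S_D$ for every unit vector $g$. The average of $f_g$ over the unit sphere has the same error bound and is exactly $O(3)$-equivariant.
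\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} to one $g$. By Eq.~\eqref{eq:block}, $f_{Og}(OX,i)=Of_g(X,i)$ for all $O\in O(3)$. Both claims follow because $F$ is equivariant, and $\mathcal S_D$ and the uniform measure on the sphere are invariant.
\end{proof}

\subsection{The Field Is Necessary}\label{sec:neg}

Let $\ell_0=\sqrt{26}/4$. Fix a smooth function $w$ supported in $(1,\frac32)$ with $w(\ell_0)=1$ and $w'(\ell_0)=\ell_0$. Define
\begin{equation}\label{eq:force}
F^\triangle(X,i)=-\nabla_{x_i}\sum_{p<q<t}w(|x_p-x_q|)\,w(|x_q-x_t|)\,w(|x_t-x_p|).
\end{equation}
With scalar part zero, this is a fully $O(d)$-equivariant law of range $\frac32$.

\begin{theorem}\label{th:neg}
Suppose $d-k\ge3$. There are two periodic crystals $X^+$ and $X^-$ in a three-dimensional subspace of $W$, made of identical particles at rest with mutual distances greater than $1$, with the following property. Take any network of the form \eqref{eq:msg}--\eqref{eq:upd}, of any depth, width and finite cutoff, where $\phi$ and $\psi$ may be arbitrary $O_G$-equivariant maps. On growing cubic pieces of one of the two crystals, its vector output differs from $F^\triangle$ by at least $\frac12$ at all but a vanishing fraction of the particles.
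\end{theorem}

For $d=3$ and $k=0$ this covers the scalar--vector layers of EGNN and PaiNN on a fixed radius graph. Table~\ref{tab} summarizes the example, and Appendix~\ref{app:neg} gives the proof.

\begin{table}[h]
\centering
\caption{An interior particle of each crystal. The number $\lambda_1$ depends only on the network.}\label{tab}
\begin{tabular}{lcc}
\toprule
 & $X^+$ & $X^-$\\
\midrule
Nearest neighbors, in units of $\frac14$ & $(3,1,-4),\ (3,-1,4)$ & $(-3,1,-4),\ (-3,-1,4)$\\
 & $(-1,4,-3),\ (-1,-4,3)$ & $(1,-4,-3),\ (1,4,3)$\\
True force & $e_1$ & $0$\\
Horizontal part of the prediction & $\lambda_1e_1$ & $-\lambda_1e_1$\\
\bottomrule
\end{tabular}
\end{table}

A ball of radius $\frac32$ contains at most $64$ particles of either crystal, by comparing volumes. The two theorems therefore give an exact criterion.

\begin{corollary}\label{cor:threshold}
The networks \eqref{eq:block}--\eqref{eq:upd} approximate every law of finite range uniformly on $\mathcal S_D$, for every $D$, if and only if $d-k\le2$.
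\end{corollary}

\section{Discussion}

\textbf{Limitations and Future Work.} Theorem~\ref{th:main} concerns representation. It gives no rate for the size of the MLPs, no explicit value of $m$ and no guarantee about training. It requires continuous laws, so ideal impacts must be regularized. The constants $13$ and $500$ are not optimized, and the cutoff is far larger than those used in practice. Theorem~\ref{th:neg} does not cover higher-order tensors, cross products, or nonlocal inputs such as the object centroids of the full SGNN. Finding the least depth and cutoff is a natural next step.

\textbf{Conclusion.} For continuous finite-range laws at bounded density, the universality of one subequivariant block extends to a constant-depth simulator on scenes of any size. In three dimensions this extension holds with one external field and fails with none.

\appendix
\section{Theoretical Preliminaries and Proofs}

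Until Appendix~\ref{app:neg}, rescale lengths so that $R=1$ and $r=500$. The output of a $13$-layer network at a particle depends only on the particles within distance $13r$. In a scene of $\mathcal S_D$ there are at most $N_0=N_0(d,D)$ of these. It therefore suffices to approximate $F(X):=F(X,1)$ on
\[
K=\{\text{scenes with at most }N_0\text{ particles},\ x_1=0,\ |x_j|\le13r\text{ for all }j\}.
\]
As a finite disjoint union over the number of particles, $K$ is compact. It is also $O_G$-invariant. We call particle $1$ the \emph{root}.

In an \emph{ideal network}, $\phi$ and $\psi$ are arbitrary continuous $O_G$-equivariant maps, and $\phi$ vanishes when $|x_j-x_i|\ge r$. Its states are continuous on $K$. Ideal networks can be run in parallel, can carry channels forward unchanged, and can apply any continuous equivariant map to the state at the end of a layer. A \emph{polynomial network} is an ideal network in which each $\psi$ is polynomial and each $\phi$ is a polynomial times $\max(0,r^2-|x_j-x_i|^2)$.

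We begin with three standard facts.

\begin{lemma}\label{le:approx}
On $K$, every ideal network is a uniform limit of MLP networks with the same depth, cutoff and channels. It is also such a limit of polynomial networks.
\end{lemma}

\begin{proof}
On a compact invariant set, a continuous equivariant map is a uniform limit of equivariant polynomial maps, by the Weierstrass theorem and averaging over $O_G$. By~\cite{weyl}, every $O(W)$-invariant polynomial in vectors of $W$ is a polynomial in their inner products. Apply this to the scalar outputs, to the vertical coordinates of the vector outputs, and to $\ip{y}{\text{output}}$ for an auxiliary $y\in W$, which is linear in $y$. Since $\pi Z=Z-GG^\top Z$, each equivariant polynomial map has the form \eqref{eq:block} with polynomial $\sigma$. MLPs approximate $\sigma$ uniformly on compact sets~\cite{leshno}.

For polynomial networks, first change $\phi$ slightly so that it vanishes near $|x_j-x_i|=r$. Then divide by $r^2-|x_j-x_i|^2$ and approximate the quotient. In both cases the graph is unchanged and each sum has at most $N_0$ terms, so uniform continuity controls the error layer by layer.
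\end{proof}

\begin{lemma}\label{le:descent}
Let $\Phi$ and $\Psi$ be continuous equivariant maps from a compact $O_G$-space to spaces of vector and scalar channels. If $\Psi$ is constant on the fibers of $\Phi$, then $\Psi=\theta\circ\Phi$ for an everywhere defined continuous equivariant $\theta$.
\end{lemma}

\begin{proof}
The map $\Phi$ is a quotient map onto its compact image, so $\theta$ is continuous there. Extend it by Tietze's theorem and average over $O_G$.
\end{proof}

Let $\mathcal A\subset C(K)$ be the set of scalar outputs at the root of $13$-layer ideal networks, and $\mathcal M\subset C(K,\R^d\times\R)$ the set of their full outputs. Then $\mathcal A$ is a unital algebra and $\mathcal M$ is an $\mathcal A$-module. Write $X\sim X'$ if all functions in $\mathcal A$ agree at $X$ and $X'$. The next lemma is the Stone--Weierstrass theorem for modules~\cite{nachbin}.

\begin{lemma}\label{le:sw}
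If $F$ agrees with some element of $\mathcal M$ on each class of $\sim$, then $F$ lies in the closure of $\mathcal M$.
\end{lemma}

\begin{proof}
The quotient $Q=K/{\sim}$ is compact Hausdorff, and $\mathcal A$ is dense in $C(Q)$. For $f\in\mathcal M$, let $U_f\subset Q$ be the complement of the image of $\{|f-F|\ge\epsilon\}$. These open sets cover $Q$. A finite subordinate partition of unity $(\chi_f)$ gives $|\sum_f\chi_ff-F|\le\epsilon$. Now approximate each $\chi_f$ from $\mathcal A$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

We derive four lemmas. The first treats scenes in which a horizontal vector is available.

Fix continuous functions $\eta_1,\eta_2\ge0$ on $[0,\infty)$. Let $\eta_1$ be positive exactly on $[0,490)$, and let $\eta_2$ equal $1$ on $[0,491]$ and $0$ on $[500,\infty)$. Given an $11$-layer ideal network, let $u_j$ be the horizontal part of its vector output at particle $j$, and set
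\[
\Omega(X)=\sum\nolimits_j\eta_1(|x_j|)\,|u_j|^2 .
\]
Call $X$ \emph{anchored} if $\Omega(X)>0$ for some such network.

\begin{lemma}\label{le:anchor}
If $\dim W\le2$, then $\Omega\in\mathcal A$ and $\Omega F\in\mathcal M$.
\end{lemma}

\begin{proof}
The first claim is immediate. For the second, carry $v_j$, $h_j^0$ and $u_j$ forward in separate channels. Let $J$ be a quarter-turn of $W$ if $\dim W=2$, and let $J=0$ otherwise. For $u\in W$ and a triple $(y,v,h)$, put
\[
\xi=\big(\ip yu,\ip vu,G^\top y,G^\top v,h\big),\qquad \omega=\big(\ip y{Ju},\ip v{Ju}\big).
\]
For $O\in O_G$ we have $JOu=\det(O)\,OJu$. Hence a monomial $q(\xi,\omega)$ is invariant when its degree in $\omega$ is even, and $q(\xi,\omega)Ju$ is equivariant when that degree is odd. In layer $12$, let particle $j$ compute the integrals of these scalars and vectors, with $u=u_j$ and for all monomials of degree at most $2N_0$, against the measure
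\[
\mu_j=\sum\nolimits_l\eta_2(|x_l-x_j|)\,\delta_{(x_l-x_j,\,v_l,\,h_l^0)}.
\]

Suppose $u_j\neq0$. Then $(y,v,h)\mapsto(\xi,\omega)$ is an injective linear map determined by $u_j$. The new state of $j$ thus determines all moments of $\mu_j$ up to degree $2N_0$. These determine $\mu_j$, because the difference of two candidates has at most $2N_0$ atoms, and polynomials of this degree interpolate arbitrary values on them.

If also $|x_j-x_i|<490$, the unit ball around $x_i$ lies in the region where $\eta_2=1$. Then $\mu_j$, $x_j-x_i$, $v_i$ and $h_i^0$ determine $F(X,i)$. It follows that, in all cases,
\[
\eta_1(|x_j-x_i|)\,|u_j|^2\,F(X,i)
\]
is determined by the input of the message from $j$ to $i$ in layer $13$. It is continuous and equivariant on the compact set of triples $(X,i,j)$. By Lemma~\ref{le:descent} it is a continuous equivariant function of that input. Multiplying this function by $\eta_2(|x_j-x_i|)$ makes it an admissible message and does not change these values. The sum of the messages at the root is $\Omega F$.
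\end{proof}

The next two lemmas concern a finite colored set $P\subset\R^2$. Write $B_\rho$ for the closed disc of radius $\rho$ around $0$. We say that $P$ is \emph{balanced at $p$ up to radius $\rho$} if, for every color class $Y$ and every $\delta\le\rho$,
\[
\sum_{y\in Y,\ |y-p|=\delta}(y-p)=0 .
\]

\begin{lemma}\label{le:nine}
If $P$ is balanced up to radius $480$ at every point of $P\cap B_{450}$, then at most nine colors occur in $B_{30}$.
\end{lemma}

\begin{proof}
Let $Y$ be a color class that meets $B_{30}$. For $x\in B_{210}$, let $y$ be a nearest point of $Y$, and let $z=(x+y)/2$. Then $|x-y|\le240$ and $|z|\le330$, so the disc with diameter $[x,y]$ lies in $B_{450}$.

Take any $p\in P\cap B_{450}$. Since $\dist(p,Y)\le480$, the points of $Y$ nearest to $p$ have centroid $p$. Their mean squared distance from $x$ is therefore $|x-p|^2+\dist(p,Y)^2$. Consequently
\[
|x-y|^2\le|x-p|^2+\dist(p,Y)^2\le|x-p|^2+|y-p|^2 .
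\]
This says that $p$ is not in the open disc with diameter $[x,y]$. Hence $y$ is a point of the whole set $P$ nearest to $z$.

Let $U_Y\subset B_{330}$ be the set of all these midpoints $z$. It is obtained by intersecting $B_{210}$ with each Voronoi cell of $Y$ and shrinking the piece by a factor $\frac12$ toward the point of $Y$ in that cell. Each piece stays in its own cell by convexity, so $U_Y$ has one quarter of the area of $B_{210}$. We showed that $U_Y$ lies in the Voronoi cells of $P$ that belong to points of $Y$. So the sets $U_Y$ of different colors overlap only in null sets. The number of colors is thus at most $4\,(330/210)^2<10$.
\end{proof}

The \emph{profile} of $p\in P$ is the multiset of pairs $(|q-p|,\text{color of }q)$ over all $q\in P$ with $|q-p|\le4$. It includes the color of $p$. The \emph{table} of $P$ is the set of profiles of the points of $P\cap B_{30}$.

\begin{lemma}\label{le:rigid}
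Suppose that $0\in P$, that $P$ is balanced up to radius $4$ at every point of $P\cap B_{30}$, and that points of $P\cap B_{30}$ with equal colors have equal profiles. Among such sets, the table determines the colored set $P\cap B_1$ up to $O(2)$. Moreover, this colored set is invariant under rotation by $180^\circ$ or by $120^\circ$ about $0$.
\end{lemma}

\begin{proof}
We use the following facts about a nonempty set of vectors of equal positive length with sum zero. It has at least two elements. If it has two, they are opposite. If it has three, they form an equilateral triangle. If it has four, they form two opposite pairs.

The table shows whether $P\cap B_1=\{0\}$, and in that case there is nothing to prove. Otherwise let $Y$ be the color class of $0$, and let $s=\dist(0,Y\setminus\{0\})$. Balance at a nonzero point of $P\cap B_1$ gives $s\le2$. Call a vector of length $s$ from $y\in Y$ to another point of $Y$ a \emph{bond} at $y$. Every $y\in Y\cap B_{30}$ has the same number $\nu$ of bonds, and no closer point of $Y$. For $y\in B_{28}$ the angles between bonds are at least $60^\circ$, so $2\le\nu\le6$.

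\medskip\noindent\emph{Step 1: the class $Y$ when $\nu\ge3$.}
Let $y\in Y\cap B_{26}$ be bonded to $y'$. Suppose that further bonds $yu$ and $y'u'$ leave on the same side of $yy'$, with angles $\alpha=\angle y'yu$ and $\beta=\angle yy'u'$. A direct computation gives
\[
\frac{|u-u'|^2}{s^2}=1-4\cos\tfrac{\alpha+\beta}2\Big(\cos\tfrac{\alpha-\beta}2-\cos\tfrac{\alpha+\beta}2\Big).
\]
If $\alpha+\beta<180^\circ$, this is less than $1$, which forces $u=u'$. Thus
\begin{equation}\label{eq:angle}
\alpha+\beta<180^\circ\quad\Longrightarrow\quad\alpha=\beta=60^\circ .
\end{equation}

Suppose $\nu=5$. If a gap between consecutive bonds were at least $90^\circ$, the sum of the bonds would have component at most
\[
s\,(2\cos45^\circ+2\cos105^\circ+\cos165^\circ)<0
\]
along its bisector. So all gaps are below $90^\circ$. By \eqref{eq:angle}, all five gaps at $0$ are then $60^\circ$, which is impossible.

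In the other cases, the bonds at $y$ determine the bonds at $y'$:
\begin{itemize}
\item If $\nu=3$ or $\nu=6$, the bonds are equally spaced. This is the rule of the honeycomb or the triangular lattice.
\item If $\nu=4$, write the bonds at $y$ as $\pm a,\pm b$, where $y'=y+a$ and $60^\circ\le\angle(a,b)\le90^\circ$. If the angle exceeds $60^\circ$, apply \eqref{eq:angle} on both sides of $yy'$. The two angle sums add up to $360^\circ$, so both are $180^\circ$, and the bonds at $y'$ are $\pm a,\pm b$. This is the rule of a rhombic lattice.
\item If $\nu=4$ and the angle is $60^\circ$, then $y'$ is bonded to $y+b$, so its bonds are $\pm a,\pm(b-a)$. This is the rule of the kagome pattern, the vertex set of the trihexagonal tiling.
\end{itemize}
Let $\Gamma$ be the corresponding infinite pattern with the same bonds at $0$. Its faces have diameter at most $4$, so any vertex in $B_\rho$ is joined to $0$ by a path in $B_{\rho+4}$. Following such paths shows that $\Gamma\cap B_{20}\subset Y$, with the same bonds. Every point of the plane is within $s$ of $\Gamma$, so there is no room for further points of $Y$ in $B_{18}$. Hence
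\begin{equation}\label{eq:patch}
Y\cap B_{18}=\Gamma\cap B_{18}.
\end{equation}

\noindent\emph{Step 2: the class $Y$ when $\nu=2$.}
The two bonds at each point are opposite. So $Y\cap B_{30}$ splits into \emph{rows}, which are arithmetic progressions of step $s$ running across $B_{30}$. Subtract the contribution of the row of $y$ from its profile. This shows that the distances at most $2$ from $y\in Y\cap B_{28}$ to points of other rows do not depend on $y$. If there are none, let $\Gamma=\Z a$, where $a$ is a bond at $0$. Otherwise let $\ell\in(s,2]$ be the least one.

Let $y\in Y\cap B_{26}$ have bonds $\pm a$, and let $y+b$, with $|b|=\ell$, lie in another row, with bonds $\pm a'$. The vectors $b\pm a$, $b\pm a'$ and $b\pm(a'-a)$ join the two rows, so they have length at least $\ell$. The first four give
\[
|\ip ba|,\ |\ip b{a'}|\le s^2/2<s\ell/2 .
\]
After choosing the sign of $a'$, both $a$ and $a'$ are therefore at less than $30^\circ$ from the same direction orthogonal to $b$. Then $|a'-a|<s$. If $a'\ne a$, the vector $a'-a$ is orthogonal to $a+a'$, so it is within $30^\circ$ of the line $\R b$. The last two vectors now give
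\[
\sqrt3\,\ell\,|a'-a|\le2|\ip b{a'-a}|\le|a'-a|^2,
\]
which contradicts $|a'-a|<s<\ell$. So the two rows are parallel.

The possible vectors $b$ at $y$ sum to zero, since the row of $y$ is symmetric about $y$ within distance $2$. They lie on the two arcs $|b|=\ell$, $|\ip ba|\le s^2/2$. Each arc has diameter $s$, so it holds at most two of them. Three in total would form a triangle of side $\sqrt3\ell>s$ with two vertices on one arc. Hence there are two or four, and $y-b\in Y$ as well.

Fix $a$ and $b$ at the point $0$. For $y\in Y\cap B_{24}$, the property ``$y$ has bonds $\pm a$ and $y\pm b\in Y$'' passes to $y\pm a$ and $y\pm b$, by the last two paragraphs. Thus $\Gamma=\Z a+\Z b$ satisfies $\Gamma\cap B_{20}\subset Y$. Its covering radius is at most $\frac12\sqrt{s^2+\ell^2}<\ell$. So each point of $Y\cap B_{18}$ lies in the row of a point of $\Gamma$, and \eqref{eq:patch} holds again.

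\medskip\noindent\emph{Step 3: the table determines $\Gamma$ up to $O(2)$.}
It gives $s$ and $\nu$, and for $\nu=2$ it gives $\ell$ or shows that $\Gamma$ is a row. For $\nu=4$, the rhombic lattice has a distance in $(s,\sqrt2s]$ and the kagome pattern has none. Every lattice above has a basis with $|a|\le|b|\le2$ and $0\le2\ip ab\le|a|^2$, whose two lengths are now known. For nonzero integers $i,j$,
\[
|ia+jb|^2\ge i^2\big(|a|^2-\ip ab\big)+j^2\big(|b|^2-\ip ab\big)\ge|b-a|^2 .
\]
So $|b-a|\le2\sqrt2$ is the least distance to $Y$ left in the profile of $0$ once the multiples of $a$ and $b$ are removed. This determines the lattice.

\medskip\noindent\emph{Step 4: the other colors.}
First let $\Gamma$ be a row. Consider $p\in P\setminus Y$ within distance $1$ of some $y\in\Gamma\cap B_2$. Its nearest points of $Y$ are within $2$ of $y$, so they lie on the row. By balance, $p$ is the midpoint of a bond. If some color occurs at distance $s/2$ from $0$, then equal profiles and balance put that color on both midpoints next to each such $y$. Otherwise these midpoints are all empty. This proves the lemma for rows.

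In the remaining cases every point of the plane is within $2$ of $\Gamma$. By \eqref{eq:patch} and balance, each $p\in(P\setminus Y)\cap B_{16}$ is the centroid of its nearest points of $\Gamma$. So $p$ is the midpoint of an edge of the Delaunay tiling of $\Gamma$, or the center of a face whose centroid and circumcenter coincide. Call these points \emph{sites}.

Fix a color class $A\ne Y$ that meets $B_2$. All its points in $B_{30}$ have the same distance $\delta_A\le2$ from $Y$. Every $y\in\Gamma\cap B_{14}$ has the same number $n_A>0$ of points of $A$ at distance $\delta_A$. They are sites on edges or faces incident to $y$, and their centroid is $y$. The table gives the list of these colors and the numbers $\delta_A$ and $n_A$. We now determine $A$ around all vertices in $B_4$, by following paths in $B_8$. Each comparison below uses only vertices in $B_{12}$.

\begin{itemize}
\item \emph{Honeycomb.} A vertex has three incident edge midpoints and three incident hexagon centers. By balance, $A$ consists of all midpoints or of all centers.

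\item \emph{Kagome pattern.} An edge midpoint has exactly one point of $\Gamma$ at distance $\sqrt3s/2$, so it is not in $P$. A vertex has two incident triangles and two incident hexagons. So $A$ consists of all triangle centers or of all hexagon centers.

\item \emph{Non-triangular lattice, edge midpoints.} The Delaunay faces are rectangles or non-equilateral acute triangles, and at most two edge directions have length $2\delta_A$. If $A$ uses all such directions at one vertex, it does so at every vertex. Otherwise each vertex uses exactly one of two directions $t,t'$, which form a basis with $|t|=|t'|\le2$. The vertices $y$ and $y+t$ share a midpoint, so one uses $t$ if and only if the other does. The same holds for $t'$. Hence all vertices make the same choice.

\item \emph{Rectangle centers.} If $n_A=4$, then $A$ contains all centers. If $n_A=2$, it contains two opposite centers at every vertex, so it is one half of a checkerboard.

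\item \emph{Triangular lattice, edge midpoints.} Let the edge vectors be $\pm t_1,\pm t_2,\pm t_3$, with $t_1+t_2+t_3=0$. The complement of $A$ among the six sites at a vertex also has sum zero, so $n_A\in\{2,3,4,6\}$. If $n_A=3$, each vertex $y$ uses the three sites $y+\tau(y)t_i/2$ for a sign $\tau(y)$. Adjacent vertices would have opposite signs, which is impossible on a triangle. If $n_A$ is $2$ or $4$, each vertex singles out one direction, used or omitted respectively. This choice is shared by its two neighbors in that direction. Suppose $y$ singles out $t_1$ and $y+t_2$ does not. Then $y+t_2$ singles out $t_3$, and $y-t_1=y+t_2+t_3$ singles out both, a contradiction. The other neighbors are symmetric, so all vertices make the same choice.

\item \emph{Triangular lattice, triangle centers.} Again $n_A\in\{2,3,4,6\}$. If $n_A=3$, each vertex uses its three upward or its three downward triangles. Adjacent vertices share one of each, so they agree. If $n_A$ is $2$ or $4$, mark the triangles that are used or omitted respectively. Each vertex then has exactly two marked triangles, which are opposite, so marked triangles never share an edge. Take a marked triangle at $0$, and let $z$ be the vertex across one of its edges through $0$. The triangle stands outward on a side of the hexagon around $z$. Passing to opposite triangles marks the outward triangles on all six sides. Then no triangle at $z$ is marked, a contradiction.
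\end{itemize}

Each color is therefore a union of \emph{families} of sites. For a lattice, the families are the edge directions, the two checkerboard halves, and the upward and downward triangles. For the other two patterns, there is one family for each possible $\delta_A$. The table tells how many families at each distance each color occupies.

Every permutation of the families that preserves these distances is induced by a symmetry of $\Gamma$ fixing $0$. Indeed, a length-preserving permutation of three edge vectors with sum zero preserves their Gram matrix. The map $-I$ exchanges upward and downward triangles and fixes all edge directions. In a rectangular lattice, the reflection $b\mapsto-b$ exchanges the checkerboard halves and fixes both edge directions, and in a square lattice we may also exchange $a$ and $b$. This proves the first assertion.

For the second, the half-turn preserves all families, except for the honeycomb and for triangle centers in the triangular lattice. The honeycomb families are preserved by rotation through $120^\circ$. If a triangle center of the triangular lattice is occupied, balance there forces any color on edge midpoints to occupy all three directions. Rotation through $120^\circ$ then preserves all colors.
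\end{proof}

\begin{lemma}\label{le:unanchored}
Let $\dim W\le2$, and let $X\in K$ be unanchored. Then the vector part of $F(X)$ is vertical, and $F(X')=F(X)$ for every $X'\sim X$.
\end{lemma}

\begin{proof}
The scene $X'$ is also unanchored, since each $\Omega$ lies in $\mathcal A$. In both scenes, particles with $|x_j|<490$ therefore have vertical velocities.

Regard $W$ as a subspace of $\R^2$. In each scene put $z_j=G^\top x_j$, and call $j$ a \emph{slab particle} if $|z_j|\le1$. Let $P$ be the set of horizontal positions of slab particles. Define colors by
\begin{align*}
c_0(p)&=\ms{(z_j,G^\top v_j,h_j^0):\ j\text{ a slab particle},\ \pi x_j=p},\\
c_{t+1}(p)&=\ms{(|q-p|,c_t(q)):\ q\in P,\ |q-p|\le480}.
\end{align*}
The color $c_{t+1}(p)$ determines $c_t(p)$, and hence the number of slab particles above $p$.

We claim that one ideal network computes, in both scenes, a code for $c_t(\pi x_j)$ at each slab particle $j$ after $t+1$ layers. A particle does not know its own height, so we try all possibilities. Let $H$ be the finite set of heights $z_j$ of slab particles in the two scenes. Allocate one group of scalar channels to each $\zeta\in H$. We require only that group $z_j$ of particle $j$ be correct.

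Group $\zeta$ of particle $j$ accepts a message from $l$ only if $\zeta'=\zeta+G^\top(x_l-x_j)$ lies in $H$ and $|\pi(x_l-x_j)|\le480$. Such edges are shorter than $r$. For $\zeta=z_j$ we have $\zeta'=z_l$, so the first condition selects exactly the slab particles. In the first layer, the message is the indicator vector of $(\zeta',G^\top v_l,h_l^0)$ if $\pi(x_l-x_j)=0$, and zero otherwise. In later layers it is the indicator vector of the pair formed by $|\pi(x_l-x_j)|$ and the color in group $\zeta'$ of $l$, divided by the number of particles in a column of that color. In each case the sum encodes the next color. These rules prescribe functions of invariants at finitely many arguments, so they extend to admissible continuous maps. This proves the claim.

Fix a slab particle $j$ above $p\in P\cap B_{450}$, a distance $\delta\le480$ and a $c_9$-color. In layer $11$, multiply the corresponding coordinate of the message by $\pi(x_l-x_j)$. The sum at $j$ is $\sum(q-p)$ over the points $q$ of that color at distance $\delta$. It vanishes, because $|x_j|<490$ and the scene is unanchored. So $(P,c_9)$ satisfies the hypothesis of Lemma~\ref{le:nine}. The coarser colorings $c_0,\dots,c_8$ do too.

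Let $n_t$ be the number of $c_t$-colors in $B_{30}$. By Lemma~\ref{le:nine},
\[
1\le n_0\le n_1\le\dots\le n_9\le9,
\]
so $n_t=n_{t+1}$ for some $t\le8$. On $B_{30}$ the color $c_t$ then determines $c_{t+1}$, and $(P,c_t)$ satisfies the hypotheses of Lemma~\ref{le:rigid}.

The root computes $c_{10}(0)$ in $11$ layers, so this color is the same in $X$ and $X'$. It determines the set of $c_{t'}$-colors in $B_{30}$ for every $t'\le9$. Hence the same $t$ works for both scenes, and their tables agree. Lemma~\ref{le:rigid} gives an orthogonal map that matches their colored sets in $B_1$. If $\dim W<2$, both sets lie in $W$, so this map can be taken in $O(W)$.

Extend it to $O\in O_G$. It matches the particles in the two cylinders $\{|\pi x|\le1,\ |G^\top x|\le1\}$, with their velocities and attributes. The roots have equal velocities and attributes, since $X\sim X'$. The cylinder contains the unit ball, so $F(X')=OF(X)$.

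Finally, the rotational symmetry in Lemma~\ref{le:rigid} gives an element of $O_G$ that preserves the contents of the cylinder and fixes no nonzero horizontal vector. (When $\dim W=1$ it is $-1$ on $W$.) So the vector part of $F(X)$ is vertical, and $OF(X)=F(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $X\in K$. If $X$ is anchored, choose $\Omega$ with $\Omega(X)>0$. By Lemma~\ref{le:anchor}, $\Omega$ is constant on the class of $X$, and $\Omega F/\Omega(X)\in\mathcal M$ equals $F$ on that class. If $X$ is unanchored, Lemma~\ref{le:unanchored} shows that $F$ is constant on its class, with vertical vector part. Such a constant belongs to $\mathcal M$. By Lemmas~\ref{le:sw} and~\ref{le:approx}, every law is a uniform limit on $K$ of $13$-layer polynomial networks.

It remains to bound the number of channels. Split $K$ into finitely many pieces according to the number of particles and the radius graph. On each piece, the output of a polynomial network is a polynomial in the input. For each pair of pieces, consider the ideal generated by the coordinates of $f(X)-f(X')$, as $f$ ranges over all $13$-layer polynomial networks. By Hilbert's basis theorem, finitely many networks generate all these ideals. Run them in parallel as one network $\Phi$, and let $m$ be its number of channels. This number depends only on $d,k,n,D$.

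If the final root states satisfy $\Phi(X)=\Phi(X')$, then all these polynomial networks agree at $X$ and $X'$. Hence so does every law $F$. Lemma~\ref{le:descent} gives $F=\theta\circ\Phi$ with $\theta$ continuous and equivariant. Absorbing $\theta$ into the last update, we see that $F$ is \emph{exactly} the output on $K$ of a $13$-layer ideal network with $m$ channels. Lemma~\ref{le:approx} replaces its blocks by MLP blocks with error below $\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:neg}}\label{app:neg}

\textbf{The crystals.} Identify $\R^3$ with a subspace of $W$, and extend its orthogonal maps by the identity on its orthogonal complement. Let $L$ be the set of $q=(a,b,c)\in\Z^3$ with exactly one odd coordinate. For odd $t$, put $\chi(t)=1$ if $t\equiv1\pmod4$ and $\chi(t)=-1$ otherwise. Define
\[
\nn(q)=\begin{cases}\chi(b+c)\,e_1,&c\text{ odd},\\ \chi(c+a)\,e_2,&a\text{ odd},\\ \chi(a+b)\,e_3,&b\text{ odd},\end{cases}
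\qquad x_q^\pm=q\pm\tfrac14\nn(q).
\]
The crystal $X^\pm$ has a particle at each $x_q^\pm$. Let $o=(0,0,1)$, so that $\nn(o)=e_1$.

\begin{lemma}\label{le:crystal}
(i) The isometries that preserve $L$ and the vector field $\nn$ act transitively on $L$. They include the half-turn about the line $o+\R e_1$.

(ii) Let $S_q=\diag(-1,1,1)$ if $b$ is even, and $S_q=\diag(-1,-1,1)$ if $b$ is odd. Then $q\mapsto q^*=S_qq$ is a bijection of $L$, and
\[
\nn(q^*)=-S_q\nn(q),\qquad x^-_{q^*}-x_o^-=S_q(x_q^+-x_o^+).
\]
\end{lemma}

\begin{proof}
We have $\chi(-t)=\chi(t+2)=-\chi(t)$. Substituting in the three cases shows that $\nn$ is preserved by translations in $4\Z^3$ and by the maps sending $(a,b,c)$ to
\[
(c,a,b),\qquad(-a,b,c+2),\qquad(a,-b,2-c).
\]
The last is the stated half-turn. Powers of the first move any point to one with $c$ odd. The second has the cyclic conjugates $(a+2,-b,c)$ and $(a,b+2,-c)$. On points with $c$ odd, these three maps add $(0,0,2)$, $(2,0,0)$ and $(0,2,2)$ modulo $4$. This gives transitivity.

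For (ii), $q\mapsto q^*$ is an involution. If $c$ is odd, then $\nn(q^*)=\nn(q)$, and $S_q$ reverses $e_1$. In the other two cases $\nn(q^*)=-\nn(q)$, and $S_q$ fixes $\nn(q)$. Thus $x^-_{q^*}=S_qx_q^+$. Also $x_o^\pm=(\pm\frac14,0,1)$, so $x_o^-=S_qx_o^+$.
\end{proof}

\textbf{The prediction.} Run the network on the infinite crystals, where all sums are finite. We claim that after each layer there are a vector $\lambda$, a matrix $U$ with vertical columns, and scalars $h$ such that
\begin{equation}\label{eq:ind}
Z_q^\pm=\pm\nn(q)\lambda^\top+U,\qquad h_q^\pm=h\qquad\text{for all }q\in L .
\end{equation}
This holds initially. Assume that it holds before some layer. By Lemma~\ref{le:crystal}(ii), the input of the edge $(o,q^*)$ in $X^-$ is $S_q$ applied to the input of the edge $(o,q)$ in $X^+$. In particular the two edges have equal lengths. Therefore
\[
M^-_{oq^*}=S_qM^+_{oq},\qquad m^-_{oq^*}=m^+_{oq}.
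\]

Every $S_q$ reverses $e_1$ and fixes vertical vectors. So the aggregated vector messages at $o$ in the two crystals have opposite $e_1$-components and equal vertical components. They have no other components, since they are fixed by the linear part of the half-turn and by the map that negates the orthogonal complement of $\R^3$ in $W$. The two inputs of $\psi$ at $o$ are thus related by $\diag(-1,1,1)$, and so are the new states. These states are also fixed by the two symmetries just used, so they have the form \eqref{eq:ind} at $o$. Transitivity extends this to every $q$.

\textbf{The true force.} Distinct points of $L$ are at distance $\sqrt2$ or at least $2$. In the second case the displaced points are at distance at least $\frac32$, and they do not interact. The points at distance $\sqrt2$ from $o$ are $(\pm1,0,0)$, $(\pm1,0,2)$, $(0,\pm1,0)$ and $(0,\pm1,2)$. In each crystal, four of them move to distance $\sqrt{42}/4>\frac32$. The other four move to distance $\ell_0>1$, with the relative positions in Table~\ref{tab}.

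In $X^-$, these four neighbors have mutual distances at least $\sqrt{42}/4$. No triangle contributes to \eqref{eq:force}, and the force is zero. In $X^+$, exactly two pairs of neighbors are closer than $\frac32$. In the units of the table, they are
\[
\{(3,1,-4),\,(-1,4,-3)\}\qquad\text{and}\qquad\{(3,-1,4),\,(-1,-4,3)\}.
\]
Each forms an equilateral triangle of side $\ell_0$ with $x_o^+$. Since $w(\ell_0)=1$ and $w'(\ell_0)=\ell_0$, the force is the sum of the four relative positions, which is $e_1$. By transitivity the force at $q$ is $\nn(q)$ in $X^+$ and $0$ in $X^-$.

By \eqref{eq:ind}, the error is at least $|\lambda_1-1|$ at every particle of $X^+$ and at least $|\lambda_1|$ at every particle of $X^-$. One of these numbers is at least $\frac12$. Now restrict that crystal to a cube. For a network with $T$ layers and cutoff $r$, neither the prediction nor the force changes at particles farther than $\max(Tr,\frac32)$ from the boundary. The fraction of such particles tends to $1$ as the cube grows. This proves Theorem~\ref{th:neg}.\hfill$\square$

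\end{document}
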